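# A SHORT PROOF OF THE ENVELOPE THEOREM FOR CONTINUOUS CONVEX FUNCTIONALS OF RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grechuk and Zabarankin found min-max formulas for the one-sided derivatives of the optimal value when the random parameters of a problem with finite deviation, risk, regret, or error measures are perturbed linearly. Their theorem is proved here from one separation argument, one algebraic identity, and compactness of a ball in $\mathbb R^n$. The proof uses no multipliers of perturbed problems, no weak compactness, and no minimax or stability theorem. It requires only that the functionals be finite, convex, and continuous, and that the unperturbed problem have a Slater point and a nonempty bounded solution set. In particular, positive homogeneity is not needed.

**Key words.** Envelope theorem, sensitivity analysis, convex functional, risk measure, separation theorem.

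**AMS subject classifications.** 90C31, 90C25

## 1. Introduction

An investor who minimizes conditional value-at-risk and a statistician who fits a quantile regression solve problems of the same kind. Each chooses a linear combination $\xi^\top x$ of random variables (r.v.'s) and judges it by convex, usually nonsmooth, functionals. Each also knows $\xi$ only approximately. When $\xi$ is replaced by $\xi+th$, the optimal value becomes

$$
\phi(t)=\inf\big\{\mathcal F_0((\xi+th)^\top x)\ \big|\ x\in X_0,\ \ \mathcal F_j((\xi+th)^\top x)\le C_j,\ j=1,\dots,k\big\}. \tag{1}
$$

For continuous positively homogeneous convex functionals, under Slater, boundedness, and no-redundancy assumptions, Grechuk & Zabarankin [6, Theorem 3.1] proved that $\phi'(0+)$ is the saddle value of $\mathbb E[Yh^\top x]$ over the solutions $x$ and the multipliers $Y$ of the unperturbed problem. The difficulty is the product $t\,h^\top x$, because of which (1) need not be jointly convex in $x$ and $t$.

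Formulas of this type were obtained for linear programs by Mills [11] and Williams [15], and for convex programs by Gol'shtein [5] and Hogan [7]. There are two established ways to prove them.

- *Passing to the limit in saddle points.* One compares saddle points of the perturbed and unperturbed Lagrangians, as in Correa & Seeger [3] and Milgrom & Segal [10]. This requires control of the perturbed solutions and of the perturbed multipliers. The proof in [6] takes this route through [10, Theorem 5].
- *Linearizing the problem.* One converts feasible directions of a linearized problem into feasible points by a stability theorem, and then applies duality. See Lempio & Maurer [8], Bonnans & Shapiro [2, Theorem 4.24], and, for recent developments, Bai & Ye [1].

The present proof is closest to the second route, but it linearizes nothing. It *freezes* the decision vector in the product, replacing $t\,h^\top x$ by $t\,h^\top z$, where $z$ is an unperturbed solution. An exact identity turns strictly feasible points of the frozen problem into feasible points of (1). Moreover, the frozen problem is jointly convex in $(x,t,tz)$. The separation that proves the existence of a multiplier can therefore be carried out for all $z$ at once, and it then also proves the min-max equality.

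Section 2 states the facts used from convex analysis. Section 3 proves the theorem. Section 4 compares the proof with earlier ones and identifies the borrowed ideas. Section 5 concludes.

## 2. Convex functionals and separation

All r.v.'s belong to $\mathcal L^2=\mathcal L^2(\Omega,\mathcal M,\mathbb P)$. The subdifferential of a convex functional $\mathcal F:\mathcal L^2\to\mathbb R$ is

$$
\partial\mathcal F(W^*)=\{Y\in\mathcal L^2\mid \mathcal F(W)\ge \mathcal F(W^*)+\mathbb E[Y(W-W^*)]\ \text{ for all } W\in\mathcal L^2\}.
$$

The proof relies on the following form of the Hahn–Banach theorem [13, Theorem 3.4(a)].

**THEOREM 2.1 (separation).** *Let $A$ and $B$ be disjoint nonempty convex subsets of a real normed space, with $A$ open. Then some continuous linear functional $\ell$ satisfies $\ell(a)<\ell(b)$ for all $a\in A$ and $b\in B$.*

In particular, $\partial\mathcal F(W^*)\neq\emptyset$ when $\mathcal F$ is continuous: separate the strict epigraph of $\mathcal F$ from the point $(W^*,\mathcal F(W^*))$.

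In [6], a functional is called *basic* if it is positively homogeneous, subadditive, and lower semicontinuous. The deviation, risk, regret, and error measures of [6] are all basic. A finite basic functional is continuous, as is every finite lower semicontinuous convex function on a Banach space [12, Corollary 8B]. Taking $W=0$ and $W=2W^*$ above shows that its subgradients at $W^*$ are exactly the $Y$ with $\mathbb E[Y\,\cdot\,]\le\mathcal F$ and $\mathbb E[YW^*]=\mathcal F(W^*)$. This is the definition used in [6].

## 3. Envelope theorem

### 3.1. Assumptions and statement

In (1), let $\xi,h\in(\mathcal L^2)^n$, $k\ge0$, and $C_1,\dots,C_k\in\mathbb R$, and let $X_0\subseteq\mathbb R^n$ be closed and convex. Assume the following.

- **(B1)** $\mathcal F_0,\dots,\mathcal F_k:\mathcal L^2\to\mathbb R$ are convex and continuous.
- **(B2)** Some $\widehat x\in X_0$ satisfies $\mathcal F_j(\xi^\top\widehat x)<C_j$ for $j=1,\dots,k$.
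- **(B3)** The set $\mathcal X^*$ of optimal solutions of (1) at $t=0$ is nonempty and bounded.

Put $C_0=\phi(0)$ and $\mathcal G_j=\mathcal F_j-C_j$ for $j=0,\dots,k$. Then

$$
\mathcal X^*=\{x\in X_0\mid \mathcal G_j(\xi^\top x)\le0,\ j=0,\dots,k\}, \tag{2}
$$

so $\mathcal X^*$ is compact and convex.

Fix $x^*\in\mathcal X^*$ and let $W^*=\xi^\top x^*$. As in [6, (19)–(21)], let $\mathcal Y^*$ be the set of r.v.'s $Y=\sum_{j=0}^k\lambda_jY_j$, with $\lambda_0=1$ and $\lambda_1,\dots,\lambda_k\ge0$, that satisfy the optimality conditions

$$
Y_j\in\partial\mathcal F_j(W^*),\quad \lambda_j\mathcal G_j(W^*)=0\quad(j=0,\dots,k),\qquad \mathbb E[YW^*]=\min_{x\in X_0}\mathbb E[Y\xi^\top x]. \tag{3}
$$

The last condition says that $-\mathbb E[Y\xi]$ is normal to $X_0$ at $x^*$. The proof will show that $\mathcal Y^*$ is nonempty and does not depend on $x^*$.

**THEOREM 3.1.** *Under B1–B3, $\phi$ is finite near $0$, continuous at $0$, and has the finite one-sided derivatives*

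$$
\begin{aligned}
\phi'(0+)&=\min_{x\in\mathcal X^*}\max_{Y\in\mathcal Y^*}\mathbb E[Yh^\top x]=\max_{Y\in\mathcal Y^*}\min_{x\in\mathcal X^*}\mathbb E[Yh^\top x],\\
\phi'(0-)&=\max_{x\in\mathcal X^*}\min_{Y\in\mathcal Y^*}\mathbb E[Yh^\top x]=\min_{Y\in\mathcal Y^*}\max_{x\in\mathcal X^*}\mathbb E[Yh^\top x].
\end{aligned} \tag{4}
$$

*All minima and maxima in (4) are attained.*

The theorem in [6] is stated for basic functionals and $|t|\le t_0$, where $t_0>0$, under four assumptions:

- **(A1)** For each $t$, the components of $\xi+th$ are linearly independent.
- **(A2)** One point of $X_0$ satisfies the inequalities in (1) strictly for all $t$.
- **(A3)** The functionals are finite.
- **(A4)** For each $t$, some sublevel set of the objective within the feasible set is nonempty and bounded.

**COROLLARY 3.2** ([6, Theorem 3.1]). *For basic functionals, under A2–A4, with or without A1, $\phi$ is continuous on $[-t_0,t_0]$ and (4) holds.*

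*Proof.* Let $|t|\le t_0$ and take $\xi+th$ as the unperturbed vector. Then A3 gives B1, and A2 gives B2. The sublevel set in A4 is closed, hence compact, which gives B3. Theorem 3.1 yields continuity at $t$ and, for $t=0$, formula (4). $\square$

### 3.2. The frozen problem

The conditions (3) can be written as one inequality that does not involve $x^*$.

**PROPOSITION 3.3.** *Under B1–B3, $Y\in\mathcal Y^*$ if and only if there are $V_0,\dots,V_k\in\mathcal L^2$ with sum $Y$, and numbers $\lambda_0=1$ and $\lambda_1,\dots,\lambda_k\ge0$, such that*

$$
\sum_{j=0}^k\big(\mathbb E[V_jW_j]-\lambda_j\mathcal G_j(W_j)\big)\le\mathbb E[Y\xi^\top x]\quad\text{for all } W_0,\dots,W_k\in\mathcal L^2,\ x\in X_0. \tag{5}
$$

*Proof.* Given (3), take $V_j=\lambda_jY_j$. The $j$th summand in (5) is at most $\mathbb E[V_jW^*]$, so the sum is at most $\mathbb E[YW^*]\le\mathbb E[Y\xi^\top x]$.

Conversely, (5) at $x=x^*$ and $W_0=\dots=W_k=W^*$ gives $\sum_j\lambda_j\mathcal G_j(W^*)\ge0$. By (2), every term of this sum vanishes, and (5) is an equality at this point. Hence $x^*$ minimizes the right side, and $W^*$ maximizes each summand on the left. If $\lambda_j>0$, this means $Y_j=V_j/\lambda_j\in\partial\mathcal F_j(W^*)$. If $\lambda_j=0$, it means $V_j=0$, and any $Y_j\in\partial\mathcal F_j(W^*)$ will do. $\square$

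Let $x\in X_0$, $z\in\mathbb R^n$, $\tau>0$, and $W=\xi^\top x+\tau h^\top z$. Setting every $W_j=W$ in (5) gives

$$
\mathbb E[Yh^\top z]\le \mathcal G_0(W)/\tau\quad\text{for all }Y\in\mathcal Y^*,\quad\text{provided that }\mathcal G_1(W),\dots,\mathcal G_k(W)\le0. \tag{6}
$$

Call $(x,\tau)$ *admissible for $z$* if $\mathcal G_j(W)<0$ for $j=1,\dots,k$. The frozen problem is

$$
d(z)=\inf\big\{\mathcal G_0(\xi^\top x+\tau h^\top z)/\tau\ \big|\ (x,\tau)\text{ is admissible for }z\big\}.
$$

By B1 and B2, $(\widehat x,\tau)$ is admissible for small $\tau$, so $d(z)<\infty$. By the definition of $\phi(0)$, $d(0)\ge0$.

**PROPOSITION 3.4.** *Under B1–B3, $\mathcal Y^*\ne\emptyset$, and every nonempty compact convex $S\subset\mathbb R^n$ satisfies*

$$
\inf_{z\in S}d(z)=\max_{Y\in\mathcal Y^*}\min_{z\in S}\mathbb E[Yh^\top z]. \tag{7}
$$

*Proof.* Suppose that $d\ge c$ on $S$ for some $c\in\mathbb R$. In $(\mathcal L^2\times\mathbb R)^{k+1}$, consider the nonempty sets

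$$
\begin{aligned}
A&=\big\{(W_j,a_j)_{j=0}^k\ \big|\ \mathcal G_j(W_j)<a_j,\ j=0,\dots,k\big\},\\
B&=\big\{\big((W,c\tau),(W,0),\dots,(W,0)\big)\ \big|\ W=\xi^\top x+\tau h^\top z,\ x\in X_0,\ z\in S,\ \tau>0\big\}.
\end{aligned}
$$

The set $A$ is open and convex. The set $B$ is convex, being a linear image of the product of $X_0$ and the convex cone $\{(\tau,\tau z)\mid\tau>0,\ z\in S\}$. They are disjoint, since a common point would give $d(z)<c$ for some $z\in S$. Theorem 2.1 provides $V_j\in\mathcal L^2$ and $\lambda_j\in\mathbb R$ such that, with $Y=\sum_jV_j$,

$$
\sum_{j=0}^k\big(\mathbb E[V_jW_j]-\lambda_ja_j\big)<\mathbb E[Y\xi^\top x]+\tau\big(\mathbb E[Yh^\top z]-\lambda_0c\big) \tag{8}
$$

whenever $a_j>\mathcal G_j(W_j)$, $x\in X_0$, $z\in S$, and $\tau>0$.

Letting $a_j\to\infty$ shows that $\lambda_j\ge0$. Suppose that $\lambda_0=0$. Take $z\in S$, an admissible $(x,\tau)$, all $W_j$ equal to $W=\xi^\top x+\tau h^\top z$, a large $a_0$, and $a_1=\dots=a_k=0$. Then (8) reads $\mathbb E[YW]<\mathbb E[YW]$, which is false. So (8) can be scaled to make $\lambda_0=1$.

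Letting $\tau\downarrow0$ and $a_j\downarrow\mathcal G_j(W_j)$ in (8) gives (5), so $Y\in\mathcal Y^*$. Letting $\tau\to\infty$ instead gives $\mathbb E[Yh^\top z]\ge c$ for all $z\in S$.

The case $S=\{0\}$, $c=0$ shows that $\mathcal Y^*\ne\emptyset$. For general $S$, (6) gives $\inf_Sd\ge\min_{z\in S}\mathbb E[Yh^\top z]$ for every $Y\in\mathcal Y^*$. Hence $c=\inf_Sd$ is finite, and the $Y$ constructed for this $c$ attains equality. $\square$

### 3.3. Proof of Theorem 3.1

For $S=\{z\}$, (7) becomes

$$
d(z)=\max_{Y\in\mathcal Y^*}\mathbb E[Yh^\top z]. \tag{9}
$$

Thus $d$ is finite and lower semicontinuous, and it attains its minimum $\mu$ on $\mathcal X^*$. By (9), and by (7) with $S=\mathcal X^*$, both the min-max and the max-min in the first line of (4) equal $\mu$. It remains to show that $q(t)=(\phi(t)-\phi(0))/t$ tends to $\mu$ as $t\downarrow0$.

*Upper estimate.* Let $z\in\mathcal X^*$, let $(x,\tau)$ be admissible for $z$, and let $W=\xi^\top x+\tau h^\top z$. For $s\in(0,1)$, put $x_s=(1-s)z+sx\in X_0$ and $U_s=\xi^\top x+\tau h^\top x_s$. Then

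$$
(\xi+s\tau h)^\top x_s=(1-s)\,\xi^\top z+s\,U_s. \tag{10}
$$

By convexity and (2),

$$
\mathcal G_j((\xi+s\tau h)^\top x_s)\le s\,\mathcal G_j(U_s),\qquad j=0,\dots,k.
$$

As $s\downarrow0$, $U_s\to W$. So for small $s$, the point $x_s$ is feasible in (1) at $t=s\tau$, and $q(s\tau)\le\mathcal G_0(U_s)/\tau$. Hence $\limsup_{t\downarrow0}q(t)\le\mathcal G_0(W)/\tau$. Taking the infimum over $(x,\tau)$ and $z$ gives $\limsup_{t\downarrow0}q(t)\le\mu$.

*Lower estimate.* Take any real $c>\liminf_{t\downarrow0}q(t)$. There are $t_m\downarrow0$ and points $x_m$, feasible in (1) at $t=t_m$, with $\mathcal G_0((\xi+t_mh)^\top x_m)<ct_m$. By (6) with $x=z=x_m$ and $\tau=t_m$,

$$
\mathbb E[Yh^\top x_m]<c\quad\text{for all }Y\in\mathcal Y^*. \tag{11}
$$

Choose $R$ with $\|x\|<R$ on $\mathcal X^*$. Let $y_m=x_m$ if $\|x_m\|\le R$. Otherwise, let $y_m$ be the point of norm $R$ on the segment $[x^*,x_m]\subseteq X_0$. By convexity,

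$$
\mathcal G_j((\xi+t_mh)^\top y_m)\le\max\big\{\mathcal G_j((\xi+t_mh)^\top x^*),\ |c|t_m\big\}\to0,\qquad j=0,\dots,k.
$$

A subsequence of $(y_m)$ converges, and its limit $\bar x$ lies in $\mathcal X^*$ by continuity and (2). Since $\|\bar x\|<R$, eventually $y_m=x_m$ along this subsequence. Now (9) and (11) give $\mu\le d(\bar x)\le c$. Hence $\mu\le\liminf_{t\downarrow0}q(t)$.

This proves the first line of (4). Replacing $h$ by $-h$ replaces $\phi(t)$ by $\phi(-t)$ and leaves $\mathcal X^*$ and $\mathcal Y^*$ unchanged, which gives the second line. Both one-sided derivatives are finite, so $\phi$ is finite near $0$ and continuous at $0$. $\square$

### 3.4. Extensions

Three extensions are raised in [6, §3.5]: dropping positive homogeneity, changing the space, and dropping finiteness.

Theorem 3.1 already gives the first. For the second, the proof uses $\mathcal L^2$ only to write continuous linear functionals as $\mathbb E[Y\,\cdot\,]$. Under B1–B3, it therefore applies to any real normed space, with $\mathcal Y^*$ taken in the dual space. For $\mathcal L^p$ with $1\le p<\infty$, the multipliers are again r.v.'s, while for $\mathcal L^\infty$ they may be only finitely additive measures. Nothing is claimed about the third extension; see [6, Example B.1].

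## 4. Comparison with earlier proofs

In the present setting, the saddle-point route, as followed in [6, §3.2 and Appendix A], needs five things:

1. the multiplier rule for every small $t$, together with subdifferential calculus;
2. bounds on the perturbed solutions;
3. a bound on the multipliers $\lambda_j$ that is uniform in $t$;
4. weak compactness of the sets containing the subgradients;
5. a passage to the limit in the perturbed saddle points, supplied in [6] by [10, Theorem 5].

Section 3 keeps item 1 only at $t=0$, and proves it: Propositions 3.3 and 3.4 are the usual separation proof of the multiplier rule, with the extra variables $\tau$ and $z$. Item 2 is the truncation to the ball of radius $R$. Items 3–5 are replaced by the identity (10) and the limit $\tau\to\infty$ in (8).

The linearization route [2, Theorem 4.24] is formulated for differentiable data and a convex constraint set, so the functionals must first be moved into epigraph constraints. It then uses tangent cones, a stability theorem to restore feasibility, and a duality theorem for the linearized problem. The interchange of min and max in (4) is a further step. Here (10) gives feasibility directly, and (7) contains both the duality and the interchange.

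Several ingredients are classical.

- The lower estimate by an unperturbed multiplier is common to both routes.
- Truncation along a segment is standard and also appears in [6, Proposition A.3].
- Formula (9) is a form of the marginal value formula for additive perturbations; see Rockafellar [12].
- The separation follows the pattern of convex theorems of the alternative, such as that of Fan, Glicksberg & Hoffman [4].
- Finding one linear functional that serves a whole convex set is the idea of the Mazur–Orlicz theorem [9]. Simons [14] uses it to derive both multiplier rules and minimax theorems.

The contribution here is to combine these ideas through the frozen problem and (10). The extensions in §3.4 are by-products, and they are not claimed to lie beyond the general theory in [2].

## 5. Conclusions

For finite continuous convex functionals, under Slater's condition and with a nonempty bounded solution set, $\phi'(0+)$ is the least value of the frozen problem over the unperturbed solutions. One separation identifies this value with both the min-max and the max-min in (4). This gives the envelope theorem of [6] in full (Corollary 3.2), with duality used only at $t=0$ and compactness used only in $\mathbb R^n$.
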